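\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lex}{\ell_{\mathrm{ex}}}
\newcommand{\lcf}{\ell_{\mathrm{cf}}}
\DeclareMathOperator{\Dice}{Dice}
\DeclareMathOperator{\IoU}{IoU}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmin}{argmin}

\title{ConvexSEG: Consistent Convex Losses for\\ Threshold-based Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

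\begin{document}
\maketitle

\begin{abstract}
Most segmentation methods minimize a loss with one output per pixel and threshold the outputs at a fixed level. With the usual convex losses this is inconsistent for the Dice and IoU metrics, even when the labels are conditionally independent. The known remedies give up either convexity or the fixed threshold. We show that both can be kept. For every image size and for either metric, we construct a differentiable convex loss whose thresholded minimizer is exactly the Bayes mask, for every conditionally independent distribution whose Bayes mask is unique. A fixed choice among the minimizers covers the ties. We then give a closed-form convex loss, computable in linear time, with a dimension-free excess risk bound for both metrics that allows dependent labels. When the Bayes score is bounded away from zero, the bound is linear and has a residual of order $\kappa/\mu$, where $\mu$ is the expected volume of the object and $\kappa$ is the correlation area of the labels. We prove that no convex loss has a worst-case residual of smaller order. For non-overlapping multiclass segmentation the answer changes: every convex loss with argmax prediction has a worst-case mDice and mIoU residual that stays bounded away from zero as the resolution grows.
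\end{abstract}

\section{Introduction}
Segmentation assigns a label to each of the $d$ pixels of an image $X$. We write $Y\in\{0,1\}^d$ for the ground truth and identify a prediction with a \emph{mask} $S\subseteq[d]=\{1,\dots,d\}$. For a nonnegative vector $z$, let $z(S)=\sum_{j\in S}z_j$ and $|z|=z([d])$. A mask is evaluated, image by image, by
\begin{equation}\label{eq:metrics}
\Dice_\gamma(S,y)=\frac{2y(S)+\gamma}{|S|+|y|+\gamma}
\qquad\text{or}\qquad
\IoU_\gamma(S,y)=\frac{y(S)+\gamma}{|S|+y(S^c)+\gamma},
\end{equation}
with $\gamma\ge0$. For $\gamma=0$ we set $0/0=1$, the limit as $\gamma\downarrow0$. Remark~\ref{rk:conv} treats the other convention.

The standard \emph{threshold-based framework} fits a function $f$ with values in $\R^d$ and keeps the pixels with a nonnegative output:
\begin{equation}\label{eq:framework}
\widehat f=\argmin_{f}\frac1n\sum_{i=1}^n\ell\big(y_i,f(x_i)\big),
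\qquad \widehat S(x)=\{j:\widehat f_j(x)\ge0\}.
\end{equation}
Thresholding outputs in $[0,1]^d$ at $0.5$ is the same framework after a shift.

\citet{dai} proved that \eqref{eq:framework} is inconsistent for Dice with any pixel-wise classification-calibrated loss, even if the labels are independent given $X$. The reason is that the optimal probability cutoff changes from image to image. They replaced the threshold by ranking and volume estimation (RankSEG), and left open the status of convex losses designed for the metric. This leaves the basic question unanswered: \emph{does the inconsistency come from the framework \eqref{eq:framework}, or only from the convex losses that have been tried?}

\subsection{Existing methods}
\textbf{Dice-approximating losses.} The Lov\'asz losses \citep{berman} are convex and were designed for IoU. However, \citet{finocchiaro} showed that the Lov\'asz hinge solves a problem with abstentions and is inconsistent. The soft-Dice loss is not convex. \citet{nordstrom} proved that it is calibrated when the label is replaced by its mean in both the loss and the metric. \citet{bao} gave calibrated quasi-concave surrogates for related ratios of expectations.

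\medskip\noindent\textbf{Decoding-based methods.} Under conditional independence, a Bayes mask consists of the most probable pixels \citep{lewis,dai}. RankSEG estimates the probabilities and solves an optimization problem for each test image. \citet{wang25,wang26} accelerated this step and adapted it to local dependence by approximating reciprocal moments. Under arbitrary dependence, \citet{zhang20} gave calibrated convex losses for Dice with $d^2+1$ outputs and a combinatorial decoder.

\medskip\noindent\textbf{Dimension lower bounds.} A convex loss that is calibrated for \emph{all} label distributions needs $\Omega(d^2)$ outputs for Dice and $\Omega(2^d)$ outputs for IoU \citep{zhang26a,zhang26b}. A positive result for \eqref{eq:framework} must therefore restrict the dependence or pay for it. To our knowledge, no convex loss was known to make \eqref{eq:framework} consistent for \eqref{eq:metrics} under conditional independence, even in the limit of large objects.

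\subsection{Our contribution}
We call \eqref{eq:framework}, with either of the two losses below, \emph{ConvexSEG}. All results hold for both Dice and IoU.
\begin{enumerate}
\item There is a differentiable convex loss for which \eqref{eq:framework} recovers the exact Bayes rule under conditional independence, for every $d$ and $\gamma$ (Theorem~\ref{thm:exact}). Ranking and volume estimation can thus be moved entirely into a convex training objective.
\item A closed-form convex loss with cost $O(d)$ satisfies a dimension-free excess risk bound for every label distribution. Its residual is the relative variance of the volumes (Theorem~\ref{thm:risk}).
\item The smallest worst-case residual over all convex losses is $\Theta(\kappa/\mu)$, for objects of volume $\mu$, correlation area $\kappa$ and Bayes score at least $1/3$ (Theorem~\ref{thm:optimal}). The closed-form loss attains this order. For the cross-entropy and Lov\'asz-softmax losses the residual stays above $0.4$ (Lemma~\ref{lem:existing}).
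\item For non-overlapping multiclass segmentation with argmax prediction, no convex loss has a residual that vanishes as $d\to\infty$ (Theorem~\ref{thm:multi}).
\end{enumerate}

\section{ConvexSEG}
Fix one of the two metrics, and let $P$ be the law of $Y$ given $X=x$. Write $p=\E_PY$ and $\mu=|p|$. Let $F_S$ be the expected score of the mask $S$, and $F^*=\max_SF_S$. The maximizers are the \emph{Bayes masks}. Conditional independence means that $P$ is a \emph{product law}, and then each $F_S$ is a polynomial in $p$.

A \emph{convex loss} is a function $\ell:\{0,1\}^d\times\mathcal U\to[0,\infty)$ that is convex in its second argument, where $\mathcal U\subseteq\R^d$ is open and convex and contains $0$. Set
\[
S(u)=\{j:u_j\ge0\},\qquad R_P(u)=\E_P\,\ell(Y,u),\qquad \cE_P(u)=R_P(u)-\inf R_P .
\]
For a measurable function $f$, let $\cE(f)$ and $\Reg(f)$ be the expectations over $X$ of $\cE_P(f(X))$ and of $F^*-F_{S(f(X))}$. They are the excess risks for the loss and for the metric.

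\begin{definition}[Calibration gap]\label{def:gap}
The calibration gap of $\ell$ at $P$ is
\[
\Gap(\ell,P)=\lim_{\epsilon\downarrow0}\ \max\big\{F^*-F_{S(u)}:\ \cE_P(u)<\epsilon\big\}.
\]
\end{definition}

The gap is the regret that may remain however well the loss is minimized. It is zero exactly when $\ell$ is calibrated at $P$ in the usual sense \citep{bartlett,ramaswamy}.

\subsection{Bayes segmentation rule}
We need two properties of the Bayes rule beyond the ranking principle. The first is that it never separates two pixels of equal probability.

\begin{lemma}[Separation]\label{lem:sep}
If $S$ is a Bayes mask of a product law, then $p_i>p_j$ for all $i\in S$ and $j\notin S$.
\end{lemma}

Hence the Bayes masks at $p$ are nested. We denote the smallest by $S^-(p)$ and the largest by $S^+(p)$. The second property is that raising all probabilities by the same amount strictly favors the larger mask. Let $\partial=\sum_j\partial/\partial p_j$.

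\begin{lemma}[Crossing]\label{lem:cross}
If $S\subsetneq T$ are both Bayes masks of the product law with mean $p$, then $\partial F_T(p)>\partial F_S(p)$.
\end{lemma}

\subsection{An exactly calibrated convex loss}

\begin{theorem}[Exact calibration]\label{thm:exact}
For every $d\ge1$, every $\gamma\ge0$ and either metric, there is a differentiable convex loss $\lex$ on $\R^d$ such that the following hold for every product law $P$.
\begin{enumerate}
\item[(i)] The set of minimizers of $R_P$ is nonempty and compact. Every minimizer with the largest value of $\sum_ju_j$ satisfies $S(u)=S^+(p)$.
\item[(ii)] There is $\epsilon(p)>0$ such that $\cE_P(u)<\epsilon(p)$ implies $S^-(p)\subseteq S(u)\subseteq S^+(p)$.
\end{enumerate}
In particular, $\Gap(\lex,P)=0$ whenever the Bayes mask is unique, which is the case for Lebesgue-almost every $p$.
\end{theorem}

The construction separates the two tasks of RankSEG. A stiff quadratic term forces the centered outputs to be close to the centered probabilities, which takes care of the ranking. The common level of the outputs is then free to encode the cutoff. Lemma~\ref{lem:cross} makes this one-dimensional problem monotone, hence solvable by a convex loss. Lemma~\ref{lem:sep} supplies a margin that absorbs the interaction between the two parts.

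By part (i), minimizing $\lex$, with ties resolved by the largest sum, is Dice-calibrated (or IoU-calibrated) in the sense of \citet[Definition~8]{dai}. The outputs are no longer probabilities, so this is compatible with their observation that no fixed cutoff on $p$ is optimal. Part (ii) gives consistency without any rule for ties.

\begin{corollary}[Consistency]\label{cor:cons}
Suppose that the labels are conditionally independent and that the Bayes mask is unique for almost every $X$. Then, for the loss $\lex$, $\cE(f_n)\to0$ implies $\Reg(f_n)\to0$.
\end{corollary}

\begin{remark}\label{rk:conv}
The minimizers in Theorem~\ref{thm:exact} are uniformly bounded, so rescaling gives a convex loss on $[0,1]^d$ with threshold $0.5$. For $\gamma=0$, \citet{dai} set $0/0=0$. The proofs of Lemmas~\ref{lem:sep} and~\ref{lem:cross} then apply at every $p\ne0$, and Theorem~\ref{thm:exact} holds for all product laws with $\mu\ge\mu_0$, where $\mu_0>0$ is any number fixed in advance.
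\end{remark}

\subsection{A scalable loss}
The loss $\lex$ comes from a compactness argument, and we do not claim that it can be evaluated efficiently. We now give a closed-form loss for large images. For $u\in\R^d$, put
\[
r=\|u\|_\infty,\qquad w=\tfrac12(u+r\one)\in[0,r]^d,\qquad \vartheta_0(k)=\frac{k}{2k+d},
\]
and define
\begin{equation}\label{eq:loss}
\lcf(y,u)=\max_{\vartheta_0(|y|)\le\vartheta\le1/2}\Big\{\vartheta\big(r|y|+|w|\big)-y^\intercal w+|y|\log(2-2\vartheta)\Big\}.
\end{equation}

\noindent\textbf{Convexity.} For fixed $\vartheta$, the expression in braces is an affine function of $u$ plus
\[
\big(|y|+d/2\big)\big(\vartheta-\vartheta_0(|y|)\big)\|u\|_\infty .
\]
The coefficient is nonnegative, so $\lcf$ is a maximum of convex functions. Taking $\vartheta=1/2$ shows that $\lcf\ge0$.

\medskip\noindent\textbf{Computation.} The maximizer is $1-|y|/(r|y|+|w|)$, clipped to the allowed interval (take $\vartheta=1/2$ if $y=0$, and $\vartheta=\vartheta_0(|y|)$ if $u=0$). The loss and a subgradient therefore cost $O(d)$ operations.

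\medskip\noindent\textbf{Interpretation.} Let $D$ be the soft-Dice score of the soft mask $w/r$. If $D\ge2\vartheta_0(|y|)$, minimizing \eqref{eq:loss} over the scale of $u$ gives $|y|\log(2-D)$. Thus the scale of the outputs absorbs the denominator of soft-Dice, as in the transformation of \citet{charnes}. The variable $\vartheta$ plays the role of the adaptive cutoff, but it is used only in training.

\section{Theory}
In this section and the next, $\gamma=0$.

\subsection{Excess risk bounds}
For any law $P$ with $\mu>0$, define
\[
\rho(P)=\max_{S\subseteq[d]}\frac{\Var\big(Y(S)\big)}{\mu^2}.
\]
We say that $P$ has \emph{correlation area at most} $\kappa$ if $\sum_j|\mathrm{Corr}(Y_i,Y_j)|\le\kappa$ for every $i$, where a correlation with a constant label is $0$. Since $\sd(Y_i)\sd(Y_j)\le(p_i+p_j)/2$, this implies
\begin{equation}\label{eq:rho}
\rho(P)\le\kappa/\mu .
\end{equation}
Product laws satisfy this with $\kappa=1$. In the spatially localized model of \citet{wang26}, one may take $\kappa$ to be the total mass of the correlation kernel.

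\begin{theorem}[Excess risk bound]\label{thm:risk}
For the loss $\lcf$, either metric, every law $P$ with $\mu>0$ and every $u\in\R^d$,
\[
F^*\cdot\big(F^*-F_{S(u)}\big)\ \le\ 20\,\frac{\cE_P(u)}{\mu}+232\,\rho(P).
\]
\end{theorem}

The ratio $\cE_P(u)/\mu$ is the excess risk on the natural scale of the loss, since $R_P(0)\le\mu\log2$. The constants depend neither on $d$ nor on the foreground fraction $\mu/d$, and one loss serves both metrics.

\begin{corollary}\label{cor:risk}
Suppose that $\mu\ge\mu_0>0$ for almost every $X$. For the loss $\lcf$, let $B=20\,\cE(f)/\mu_0+232\,\E_X\rho(P)$. Then $\Reg(f)\le\sqrt B$. If moreover $F^*\ge F_0>0$ for almost every $X$, then $\Reg(f)\le B/F_0$.
\end{corollary}

\subsection{The optimal calibration gap}
Theorem~\ref{thm:exact} allows a gap at ties, and Theorem~\ref{thm:risk} has the residual $\rho(P)$. The next result shows that neither can be removed. Let $\mathcal P(\mu_0,\kappa)$ be the set of laws on $\{0,1\}^d$ with $\mu\ge\mu_0$, correlation area at most $\kappa$, and $F^*\ge1/3$.

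\begin{theorem}[Optimal gap]\label{thm:optimal}
There are universal constants $c,C>0$ such that, for either metric, all integers $1\le\kappa\le\mu_0$ and all $d\ge C\mu_0$,
\[
c\,\frac{\kappa}{\mu_0}\ \le\ \inf_{\ell\ \mathrm{convex}}\ \sup_{P\in\mathcal P(\mu_0,\kappa)}\Gap(\ell,P)\ \le\ \sup_{P\in\mathcal P(\mu_0,\kappa)}\Gap(\lcf,P)\ \le\ 696\,\frac{\kappa}{\mu_0}.
\]
For $\kappa=1$ the lower bound holds already for the product laws in $\mathcal P(\mu_0,1)$. On these laws, $\Gap(\lex,P)\le456/\mu_0$.
\end{theorem}

The near-minimizers of a convex risk form a connected set, while the Bayes mask can jump by many pixels at once. Some near-minimizer must then select an intermediate mask. Connectedness has been used against convex losses in ranking by \citet{calauzenes}. Here we determine how much the intermediate mask costs.

RankSEG has no gap on product laws \citep[Theorems~11 and~15]{dai}. By Theorem~\ref{thm:optimal}, its worst-case advantage over the best convex threshold-based method on this class is of order $1/\mu_0$. Its advantage over the losses in common use is much larger.

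\begin{lemma}\label{lem:existing}
Let $d\ge6$, and let $P$ be the product law with $p=0.45\cdot\one$. Then $F^*\ge0.45$, and both the cross-entropy loss and the binary Lov\'asz-softmax loss have gap at least $0.4$ at $P$, for either metric.
\end{lemma}

The Lov\'asz case is an instance of the abstention phenomenon found by \citet{finocchiaro}.

\section{mDice-segmentation}
With $K\ge2$ classes, mDice and mIoU are the averages of the $K$ class-wise scores. If the predicted masks may overlap, the problem splits into $K$ binary problems \citep[Lemma~6]{dai}, and the results above apply class by class.

In the non-overlapping case, each pixel has exactly one label and a prediction is a partition $(S_1,\dots,S_K)$. The standard framework outputs $u=(u_{jk})\in\mathcal V^d$, where $\mathcal V$ is $\R^K$ or the open probability simplex. It assigns pixel $j$ to the first class that maximizes $u_{jk}$. Definition~\ref{def:gap} carries over with this rule in place of $S(u)$.

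\begin{theorem}[No convex loss for mDice or mIoU]\label{thm:multi}
Let $d>K^2$, and let $\ell\ge0$ be any convex loss on $\mathcal V^d$. There is a law $P$ with independent pixels, under which every class has expected volume at least $\sqrt d$, such that
\[
\Gap(\ell,P)\ \ge\
\begin{cases}
\dfrac{K-1}{K(K+1)}-\dfrac{12}{\sqrt d}&\text{for mDice},\\[3mm]
\dfrac{(K-1)^2}{K^2(2K-1)}-\dfrac{12}{\sqrt d}&\text{for mIoU}.
\end{cases}
\]
\end{theorem}

For $K=2$ the limits are $1/6$ and $1/12$. Thus Theorem~\ref{thm:risk} has no analogue once the foreground score is averaged with the background score. The theorem covers the multiclass Lov\'asz-softmax loss and every convex replacement for it.

\section{Conclusions and future work}
\textbf{Summary.} In binary segmentation with conditionally independent labels, a convex loss and a fixed threshold suffice to recover the exact Bayes rule for Dice and for IoU. The only obstruction lies at ties between Bayes masks, and its worst-case size is of the order of the inverse volume. A closed-form loss attains the optimal order, also under local dependence. In non-overlapping multiclass segmentation the obstruction persists at every resolution.

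\medskip\noindent\textbf{Limitation and future work.} (i) We do not know whether an exactly calibrated convex loss can be evaluated in polynomial time. (ii) Excess risks are taken relative to all measurable functions, so a model must use global information about the image to make them small. (iii) The lower bounds are worst-case statements about near-minimizers, and do not describe typical data. (iv) We have not tested $\lcf$ numerically.

\appendix
\section{Technical proofs}
For a product law, let $\pi_j(t)=1-p_j+p_jt$ and $\Pi_J=\prod_{j\in J}\pi_j$. For $x>0$ put
\[
h(x,J)=\E\frac1{x+Y(J)}=\int_0^1t^{x-1}\Pi_J(t)\,dt .
\]
We abbreviate $[d]\setminus\{l\}$ to $-l$. If $n=|S|+\gamma>0$, independence gives
\begin{equation}\label{eq:F}
F_S=\gamma h(n,[d])+2\sum_{l\in S}p_l\,h(n+1,-l)\ \ \text{(Dice)},\qquad
F_S=\big(p(S)+\gamma\big)h(n,S^c)\ \ \text{(IoU)}.
\end{equation}
Note that $F^*>0$. On $(0,1)$, the function $\pi_j(t)/t$ is non-increasing, and so is $\pi_i/\pi_l$ if $p_i\le p_l$. We use Chebyshev's association inequality: reweighting a law by a non-decreasing function cannot increase the mean of a non-increasing function.

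\subsection{Proof of Lemma~\ref{lem:sep}}
\begin{proof}
Let $i\in S$ and $j\notin S$, and let $S'$ be $S$ with $i$ replaced by $j$. The two masks have the same score when $Y_i=Y_j$. Conditioning on the other labels shows that $F_S-F_{S'}$ is a positive multiple of $p_i(1-p_j)-p_j(1-p_i)=p_i-p_j$. Hence $p_i\ge p_j$, which is the known ranking principle.

Suppose $p_i=p_j=q$. If $q=1$, adding $j$ strictly raises the score. If $q=0$, removing $i$ never lowers the score and raises it whenever it is positive. So $0<q<1$. Let $S_0=S\setminus\{i\}$ and $n=|S_0|+\gamma$. Let $F_0,F_1,F_2$ be the expected scores of $S_0$, $S$ and $S\cup\{j\}$. We contradict $F_1\ge\max(F_0,F_2)$.

\emph{The case $n=0$.} For Dice, $F_2=4qh(3,-i)>2qh(2,-i)=F_1$. For IoU, with $J=[d]\setminus\{i,j\}$, we have $F_2=2qh(2,J)\ge qh(1,J)>qh(1,-i)=F_1$.

\emph{Dice with $n>0$.} By \eqref{eq:F}, $F_k=a_k+2kq\,b_k$ for $k=0,1,2$, where
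\[
b_k=\int_0^1t^{n+k}\Pi_{-i}\,dt,\qquad a_k=\int_0^1\omega\,t^{n+k}\Pi_{-i}\,dt,\qquad
\omega=\gamma\frac{\pi_i}{t}+2\sum_{l\in S_0}p_l\frac{\pi_i}{\pi_l}.
\]
The function $\omega$ is non-increasing, because $p_l\ge q$ on $S_0$. The association inequality for the weight $(1-t)t^n\Pi_{-i}$ gives
\[
a_1-a_2\le\alpha(a_0-a_1),\qquad\text{where }\alpha=\frac{b_1-b_2}{b_0-b_1}.
\]
Let $\beta=(2b_2-b_1)/b_1$ and $N=n+1+Y(-i)$, so that $b_k=\E(N+k)^{-1}$. Both $\alpha$ and $\beta$ are weighted means of $N/(N+2)$, with weights $1/(N(N+1))$ and $1/(N+1)$ respectively. The ratio of the second weight to the first is $N$, which is not constant because it contains $Y_j$. Hence $\beta>\alpha$. Now $F_1\ge F_0$ means $a_0-a_1\le2qb_1$, and therefore
\[
F_2-F_1=2qb_1\beta-(a_1-a_2)\ge2qb_1(\beta-\alpha)>0 .
\]

\emph{IoU with $n>0$.} Let $e_k=h(n+k,S^c\setminus\{j\})$. Then $F_k=(p(S_0)+\gamma+kq)h_k$, where
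\[
h_0=(1-q)^2e_0+2q(1-q)e_1+q^2e_2,\qquad h_1=(1-q)e_1+qe_2,\qquad h_2=e_2 .
\]
Put $\beta=(e_1-e_2)/e_2>0$, so that $(h_1-h_2)/h_2=(1-q)\beta$. Lemma~\ref{lem:hm} and $e_0+e_2>2e_1$ give
\[
\frac{h_0-h_1}{1-q}=(1-q)(e_0-e_1)+q(e_1-e_2)\ge\beta\big((1-q)e_0+qe_2\big)>\beta h_0 .
\]
Thus $(h_0-h_1)/h_0>(h_1-h_2)/h_2$, that is, $2/h_1>1/h_0+1/h_2$. The numbers $F_k/h_k$ are in arithmetic progression, so
\[
\frac{2F_1}{h_1}=\frac{F_0}{h_0}+\frac{F_2}{h_2}\le F_1\Big(\frac1{h_0}+\frac1{h_2}\Big)<\frac{2F_1}{h_1},
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}
\begin{proof}
Let $\nu_{x,J}$ be the law on $(0,1)$ with density proportional to $t^{x-1}\Pi_J(t)$. Then
\begin{equation}\label{eq:Lambda}
\Lambda(x,J):=-\frac{\partial h(x,J)}{h(x,J)}=\sum_{j\in J}\int\frac{1-t}{\pi_j(t)}\,d\nu_{x,J}(t),
\end{equation}
and every integrand is positive and non-increasing. If $J'\subseteq J$ and $x'-x\ge|J\setminus J'|$, the density of $\nu_{x',J'}$ with respect to $\nu_{x,J}$ is non-decreasing. Hence, in this case,
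\begin{equation}\label{eq:compare}
\Lambda(x',J')\le\Lambda(x,J),\quad\text{with strict inequality if }J'\ne J .
\end{equation}
Let $n=|S|+\gamma$ and $n'=|T|+\gamma$, and assume first that $n>0$.

\emph{IoU.} By \eqref{eq:F}, $\partial F_S/F^*=|S|/(p(S)+\gamma)-\Lambda(n,S^c)$, and similarly for $T$. The first term does not decrease from $S$ to $T$, since the added pixels have smaller probabilities. Also $\Lambda(n',T^c)<\Lambda(n,S^c)$ by \eqref{eq:compare}. This proves the claim.

\emph{Dice.} Define
\[
b_0^S=\gamma h(n,[d]),\quad b_l^S=2p_lh(n+1,-l),\quad \Lambda_0^n=\Lambda(n,[d]),\quad\Lambda_l^n=\Lambda(n+1,-l)
\]
for $l\in[d]$, and similarly for $T$. By \eqref{eq:F},
\begin{equation}\label{eq:dF}
\partial F_S=2G_S-\sum_{l\in S\cup\{0\}}b_l^S\Lambda_l^n,\qquad G_S=\sum_{l\in S}h(n+1,-l),\qquad\sum_{l\in S\cup\{0\}}b_l^S=F^* .
\end{equation}

First we show that $G_A$ strictly increases when a pixel $i$ is added to a mask $A$. This is clear if $A=\emptyset$. Otherwise let $x=|A|+\gamma$, fix $l\in A$, and put $N=x+Y([d]\setminus\{i,l\})\ge|A|$. Then
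\[
h(x+1,-l)-h(x+2,-l)\le\E\frac1{(N+1)(N+2)}<\E\frac1{N(N+3)}\le\frac{h(x+2,-i)}{|A|}.
\]
Summing over $l\in A$ gives $G_{A\cup\{i\}}>G_A$. Hence $G_T>G_S$.

Next we show that
\begin{equation}\label{eq:interlace}
\Lambda_*:=\max_{i\in[d]}\Lambda_i^{n'}\le\Lambda_l^n\qquad\text{for all }l\in[d]\cup\{0\}.
\end{equation}
Fix $i$. By \eqref{eq:compare}, the cases $l=0$ and $l=i$ hold, and we may assume $n'=n+1$. For any other $l$, let $J=[d]\setminus\{i,l\}$. We compare $\Lambda(n+2,J\cup\{l\})$ with $\Lambda(n+1,J\cup\{i\})$ term by term in \eqref{eq:Lambda}. The density ratio is proportional to $t\pi_l/\pi_i$, which is non-decreasing. This settles the terms with $j\in J$. With $e_k=h(n+1+k,J)$, Lemma~\ref{lem:hm} settles the remaining term:
\[
\frac{e_1-e_2}{h(n+2,J\cup\{l\})}\le\frac{e_1-e_2}{e_2}\le\frac{e_0-e_1}{e_0}\le\frac{e_0-e_1}{h(n+1,J\cup\{i\})}.
\]

Finally, $\Lambda_0^{n'}\le\Lambda_0^n$ and $b_0^T\le b_0^S$. Together with \eqref{eq:interlace}, this gives
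\[
\sum_{l\in T\cup\{0\}}b_l^T\Lambda_l^{n'}\le b_0^T\Lambda_0^n+(F^*-b_0^T)\Lambda_*\le b_0^S\Lambda_0^n+(F^*-b_0^S)\Lambda_*\le\sum_{l\in S\cup\{0\}}b_l^S\Lambda_l^n .
\]
The claim follows from \eqref{eq:dF}.

\emph{The case $n=0$.} Here $F_S=\prod_j(1-p_j)=F^*>0$, so $\partial F_S=-F^*\sum_j(1-p_j)^{-1}$. By \eqref{eq:Lambda}, every value of $\Lambda$ is at most $\sum_j(1-p_j)^{-1}$. For both metrics, $\partial F_T$ is a positive term minus $F^*$ times a weighted mean of such values. Hence $\partial F_T>\partial F_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Write each $z\in\R^d$ as $z=v(z)+m(z)\one$, with $v(z)\in H=\one^\perp$ and $m(z)\in\R$, and identify $z$ with $(v,m)$. We use the inner product $\langle(v,m),(v',m')\rangle=v^\intercal v'+mm'$. The operator $\partial$ is the derivative in $m$. Let $\cQ=[0,1]^d$. Steps 1--4 use only that $\cQ$ is a compact convex subset of the cube on which Lemmas~\ref{lem:sep} and~\ref{lem:cross} hold, so they also prove Remark~\ref{rk:conv}.

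\medskip\noindent\textbf{Step 1 (One line).} Fix $v^0\in v(\cQ)$ and consider the compact interval $I=\{m:(v^0,m)\in\cQ\}$. Call $m\in I$ a tie if $(v^0,m)$ has several Bayes masks. A mask that is not Bayes at a point is not Bayes near it. So, by Lemma~\ref{lem:cross}, the largest Bayes mask at a tie is the only one just to its right, and the smallest is the only one just to its left. The ties are therefore isolated. They form a closed set, so there are finitely many, and the Bayes mask is constant between them.

It follows that the masks that are Bayes somewhere on $I$ form a chain $S_0\subsetneq\dots\subsetneq S_k$. Moreover, there are $t_1\le\dots\le t_k$ in $I$ such that $S_i$ is Bayes exactly on $[t_i,t_{i+1}]\cap I$, with $t_0=-\infty$ and $t_{k+1}=\infty$. By Lemma~\ref{lem:sep} we can choose numbers $s_i$ such that $v^0_j+s_i$ is positive for $j\in S_i$ and negative for $j\notin S_i$. Necessarily $s_0<\dots<s_k$.

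\medskip\noindent\textbf{Step 2 (Nearby lines).} Fix $1\le i\le k$. Let $a<i$ and $b\ge i$ range over the indices of the Bayes masks at $(v^0,t_i)$. The polynomial $F_{S_b}-F_{S_a}$ vanishes at this point and has a positive derivative in $m$. By the implicit function theorem, near this point it has the sign of $m-m_{ab}(v)$, where $m_{ab}$ is smooth and $m_{ab}(v^0)=t_i$. Multiplying by a cutoff function, we may take $m_{ab}$ smooth and compactly supported on $H$. Put $g_i=\min_b\max_am_{ab}$.

We claim that $v^0$ has an open neighborhood $U$ such that, for all $p=(v,m)\in\cQ$ with $v\in U$, the Bayes masks at $p$ are among $S_0,\dots,S_k$ and
\begin{equation}\label{eq:walls}
S^+(p)\supseteq S_i\iff m\ge g_i(v),\qquad S^-(p)\supseteq S_i\iff m>g_i(v)\qquad(1\le i\le k).
\end{equation}
By compactness, it suffices to check this for $p$ near any given point $(v^0,m^0)\in\cQ$. The Bayes masks at such $p$ are Bayes at $(v^0,m^0)$. If $m^0>t_i$, all four statements in \eqref{eq:walls} are true. If $m^0<t_i$, all four are false. If $m^0=t_i$, then $S^+(p)\supseteq S_i$ means that some $b$ has $F_{S_b}\ge F_{S_a}$ for all $a$, that is, $m\ge g_i(v)$. The statement for $S^-$ is the same with strict inequalities. This proves the claim.

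Each $m_{ab}$ is a difference of finite convex functions on $H$. Such differences are closed under maxima and minima \citep{hartman}, since $\max(f_1-f_2,f_3-f_4)=\max(f_1+f_4,f_3+f_2)-(f_2+f_4)$. So $g_i=g_i^+-g_i^-$ with $g_i^\pm$ convex, and
\[
\psi(v,m)=s_0m+\sum_{i=1}^k(s_i-s_{i-1})\max\big\{m+g_i^-(v),\ g_i^+(v)\big\}
\]
is a finite convex function on $H\times\R$. Let $\partial^+$ and $\partial^-$ denote the right and left derivatives in $m$. By \eqref{eq:walls}, $\partial^\pm\psi(p)=s_i$ when $S^\pm(p)=S_i$. After shrinking $U$, there is therefore $\eta>0$ such that, for both signs and all $p=(v,m)\in\cQ$ with $v\in U$,
\begin{equation}\label{eq:margin}
v_j+\partial^\pm\psi(p)\ge\eta\ \text{ for }j\in S^\pm(p),\qquad v_j+\partial^\pm\psi(p)\le-\eta\ \text{ for }j\notin S^\pm(p).
\end{equation}

\medskip\noindent\textbf{Step 3 (Gluing).} Cover $v(\cQ)$ by finitely many such neighborhoods $U_\alpha$, with functions $\psi_\alpha$, and let $\eta$ be the smallest margin. Take smooth functions $\chi_\alpha\ge0$, compactly supported in $U_\alpha$, that sum to one on $v(\cQ)$. Set
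\[
\varphi(v,m)=\sum_\alpha\chi_\alpha(v)\,\psi_\alpha(v,m).
\]
The weights do not depend on $m$, so $\varphi$ satisfies \eqref{eq:margin} at every $p\in\cQ$.

Let $\mathcal B$ be a closed ball that contains $[0,1]^d$ in its interior. For $z=(v,m)$ and $z'=(v',m')$ in $\mathcal B$, let $\Delta$ denote the increment from $z$ to $z'$. Then
\[
\Delta(\chi_\alpha\psi_\alpha)=\chi_\alpha(v)\,\Delta\psi_\alpha+\psi_\alpha(z)\,\Delta\chi_\alpha+\Delta\chi_\alpha\,\Delta\psi_\alpha .
\]
Bound the first term below by convexity, the second by Taylor's theorem, and the third by Lipschitz continuity. We obtain a constant $C$ and, for each $z\in\mathcal B$, a vector $\zeta_z$ such that
\[
\Delta\varphi\ge\langle\zeta_z,\Delta z\rangle-C\|\Delta v\|_2\big(\|\Delta v\|_2+|\Delta m|\big)\qquad\text{for all }z'\in\mathcal B .
\]
Enlarge $C$ so that $\varphi$ is $C$-Lipschitz on $\mathcal B$. The error above contains no term $(\Delta m)^2$. Hence, for a sufficiently large $M\ge4C/\eta$, the function
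\[
\Omega(v,m)=\varphi(v,m)+\frac\eta8m^2+\frac M2\|v\|_2^2
\]
is strongly convex on $\mathcal B$. Indeed, at each $z$ it exceeds an affine function that touches it at $z$ by at least $(M/2-C)\|\Delta v\|_2^2-C\|\Delta v\|_2|\Delta m|+\eta(\Delta m)^2/8$, and this form is positive definite for large $M$.

\medskip\noindent\textbf{Step 4 (The loss).} Let $Au=(Mv(u),m(u))$, a linear bijection, and define
\[
\lex(y,u)=\max_{z\in\mathcal B}\big\{\langle Au,z-y\rangle-\Omega(z)\big\}+\Omega(y).
\]
This is a Fenchel--Young loss \citep{blondel} composed with $A$. It is nonnegative and convex, and it is differentiable because the maximizer is unique. Up to a constant, $R_P(u)$ is the same expression with $p$ in place of $y$. By Fenchel's inequality, $u$ minimizes $R_P$ if and only if $Au$ is a subgradient of $\Omega$ at $p=(v,m)$. Since $p$ is interior to $\mathcal B$, the minimizers form a nonempty compact set.

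Let $u$ be a minimizer. The subgradient inequality, applied along $H$ and along $m$, gives
\[
\|v(u)-v\|_2\le\frac CM\le\frac\eta4,\qquad \partial^-\varphi(p)\le m(u)-\frac\eta4m\le\partial^+\varphi(p).
\]
As $0\le m\le1$, we obtain
\[
v_j+\partial^-\varphi(p)-\eta/2\ \le\ u_j\ \le\ v_j+\partial^+\varphi(p)+\eta/2 .
\]
These bounds are uniformly bounded in $p$. By \eqref{eq:margin}, $u_j\ge\eta/2$ on $S^-(p)$ and $u_j\le-\eta/2$ outside $S^+(p)$. A finite convex function with a nonempty compact set of minimizers has compact sublevel sets, so every minimizing sequence approaches that set. This proves (ii).

A directional derivative of a convex function is the support function of its subdifferential. So a minimizer with the largest $m(u)$ has $m(u)=\partial^+\varphi(p)+\eta m/4$. Then $|u_j-v_j-\partial^+\varphi(p)|\le\eta/2$ for all $j$, and \eqref{eq:margin} gives $S(u)=S^+(p)$. This proves (i).

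Finally, at the indicator vector of $S$ we have $F_S=1>F_T$ for all $T\ne S$. The polynomials $F_S$ are thus distinct, and ties occur only on a null set.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cons}}
\begin{proof}
Every subsequence has a further subsequence along which $\cE_P(f_n(X))\to0$ almost surely. Along it, by Theorem~\ref{thm:exact}(ii), $S(f_n(X))$ is almost surely the Bayes mask for all large $n$. Dominated convergence completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:risk} and Corollary~\ref{cor:risk}}
From now on we use the notation
\[
\theta_S=\frac{p(S)}{|S|+\mu},\qquad \theta=\max_S\theta_S\in\Big[\frac{\mu}{d+\mu},\frac12\Big].
\]
Since $\max_S\{p(S)-\theta(|S|+\mu)\}=0$, we have $\sum_j(p_j-\theta)_+=\theta\mu$. This is the familiar description of the optimal cutoff for a ratio of expectations \citep{lipton,nordstrom}. It implies
\begin{equation}\label{eq:D}
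D(S):=(|S|+\mu)(\theta-\theta_S)=\sum_{j\notin S}(p_j-\theta)_++\sum_{j\in S}(\theta-p_j)_+ .
\end{equation}
Let $g(x)=2x$ for Dice and $g(x)=x/(1-x)$ for IoU. On $[0,1/2]$, the function $g$ is convex, $g(x)\le2x$ and $1\le g'\le4$.

\begin{proof}
Write $V=|Y|$ and $\rho=\rho(P)$. Formula \eqref{eq:loss} also defines $\lcf(p,u)$.

\medskip\noindent\textbf{Step 1 (The minimal risk).} Let $T$ be a mask with $\theta_T=\theta$. Consider the output equal to $r_0$ on $T$ and to $-r_0$ elsewhere, where $r_0=\mu/((1-\theta)(|T|+\mu))$. For this output, $r|Y|+|w|$ equals $Z=r_0(V+|T|)$, and
\[
\Big|Z-\frac V{1-\theta}\Big|=\Big|r_0-\frac1{1-\theta}\Big|\,|V-\mu|\le2|V-\mu| .
\]
For $\vartheta=\theta+x\in[0,1/2]$, we have $|x|\le1/2$ and $\log(1-\vartheta)\le\log(1-\theta)-x/(1-\theta)-x^2/2$. So the braces in \eqref{eq:loss} exceed their value at $\vartheta=\theta$ by at most
\[
2|V-\mu||x|-\frac{Vx^2}2\le\frac94|V-\mu||x|-\frac{\mu x^2}2\le\frac{3(V-\mu)^2}\mu .
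\]
Their value at $\vartheta=\theta$ has mean $\mu\log(2-2\theta)$. Hence
\begin{equation}\label{eq:upper}
\inf R_P\le\mu\log(2-2\theta)+3\rho\mu .
\end{equation}

\medskip\noindent\textbf{Step 2 (Replacing $Y$ by $p$).} We show that, for every $u$,
\begin{equation}\label{eq:lower}
R_P(u)\ge\lcf(p,u)-8\rho\mu .
\end{equation}
Let $\bar\vartheta$ be the maximizer for $\lcf(p,u)$. If $\bar\vartheta=1/2$, it is feasible for every $y$, and \eqref{eq:lower} follows by linearity. Otherwise the derivative at $\bar\vartheta$ is nonpositive, so $r\mu+|w|\le\mu/(1-\bar\vartheta)\le2\mu$. Hence $rk+|w|\le2d$ for $k\in[0,d]$.

Choose $\beta\in[0,1]$ so that $\vartheta(k)=\beta\vartheta_0(k)+(1-\beta)/2$ has $\vartheta(\mu)=\bar\vartheta$. Put
\[
\phi(k)=\vartheta(k)(rk+|w|)+k\log\big(2-2\vartheta(k)\big).
\]
On $[0,d]$ we have $0\le\vartheta'\le1/d$ and $-4/d^2\le\vartheta''\le0$. Therefore
\[
\phi''=\vartheta''(rk+|w|)+2r\vartheta'-\frac{2\vartheta'+k\vartheta''}{1-\vartheta}-\frac{k\vartheta'^2}{(1-\vartheta)^2}\ge-\frac8d-\frac4d-\frac4d .
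\]
Thus $\E\phi(V)\ge\phi(\mu)-8\Var(V)/d\ge\phi(\mu)-8\rho\mu$. Since $\vartheta(V)$ is feasible in \eqref{eq:loss}, we have $R_P(u)\ge\E\phi(V)-p^\intercal w$, and \eqref{eq:lower} follows.

\medskip\noindent\textbf{Step 3 (Thresholding).} For $t\ge r$, let
\[
w^t=\tfrac12(u+t\one)\in[0,t]^d,\qquad Z_t=t\mu+|w^t|,\qquad\Phi_t(\vartheta)=\vartheta Z_t-p^\intercal w^t+\mu\log(2-2\vartheta).
\]
There is $t\ge r$ with $Z_t\ge\mu$ and $\Phi_t(\theta)\le\lcf(p,u)$. If $Z_r\ge\mu$, take $t=r$ and note that $\vartheta_0(\mu)\le\theta\le1/2$. Otherwise take $t$ with $Z_t=\mu$. Then $\Phi_t$ is decreasing on $[0,1/2]$, and $\Phi_t(\vartheta_0(\mu))$ does not depend on $t$. So $\Phi_t(\theta)\le\Phi_r(\vartheta_0(\mu))\le\lcf(p,u)$.

For this $t$, \eqref{eq:upper} and \eqref{eq:lower} give
\[
\Delta:=\theta Z_t-p^\intercal w^t\le\cE_P(u)+11\rho\mu .
\]
Let $S=S(u)$. Then $w_j^t\ge t/2$ on $S$ and $w^t_j\le t/2$ outside $S$. By $\sum_j(p_j-\theta)_+=\theta\mu$ and \eqref{eq:D},
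\[
\Delta=\sum_j(p_j-\theta)_+(t-w^t_j)+\sum_j(\theta-p_j)_+w_j^t\ge\frac t2D(S)\ge\frac{t\mu}2(\theta-\theta_S).
\]
Moreover, $t\mu\ge p^\intercal w^t=\theta Z_t-\Delta\ge\theta\mu-\Delta$. Hence
\begin{equation}\label{eq:round}
\theta\mu(\theta-\theta_S)\le(t\mu+\Delta)(\theta-\theta_S)\le\tfrac52\Delta .
\end{equation}

\medskip\noindent\textbf{Step 4 (Returning to the metric).} Lemma~\ref{lem:ratio} gives $F^*\le2\theta+4\rho$ and $F^*-F_S\le4(\theta-\theta_S)+8\rho$. Using $F^*-F_S\le1$, $2\theta\le1$ and \eqref{eq:round},
\[
F^*(F^*-F_S)\le8\theta(\theta-\theta_S)+12\rho\le20\,\frac{\cE_P(u)}\mu+232\rho .
\]
This proves the theorem. The corollary follows by taking expectations over $X$. For its first bound, use $(F^*-F_S)^2\le F^*(F^*-F_S)$ and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}
\begin{proof}
\textbf{Upper bounds.} The bound for $\lcf$ follows from Theorem~\ref{thm:risk} and \eqref{eq:rho}. For $\lex$, let $S$ be a Bayes mask of a product law in $\mathcal P(\mu_0,1)$. Then $|S|\le6\mu$, because $|S|F_S\le2\mu$. Also $\theta-\theta_S\le8\rho$ by Lemma~\ref{lem:ratio}. So $D(S)\le56\rho\mu$. If $S^-\subseteq T\subseteq S^+$, then \eqref{eq:D} gives $D(T)\le D(S^-)+D(S^+)$, and so $\theta-\theta_T\le112\rho$. By Lemma~\ref{lem:ratio}, $F^*-F_T\le456\rho\le456/\mu_0$. Now apply Theorem~\ref{thm:exact}(ii).

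\medskip\noindent\textbf{A path of laws.} Let $n=\max(n_0,\lceil\mu_0/\kappa\rceil)$, where $n_0$ is a universal constant chosen below. Take $C$ large enough that $d\ge8n\kappa$. For $0<\lambda<1$, define $P_\lambda$ as follows. There are $2n\kappa$ \emph{anchor} pixels with label $1$. There are $6n$ \emph{groups} of $\kappa$ pixels, and the pixels of each group share one Bernoulli$(\lambda)$ label, independently across groups. All other pixels have label $0$. Then $\mu\ge\mu_0$, the correlation area is $\kappa$, and $P_\lambda$ is a product law if $\kappa=1$.

Split the groups into two halves. Let $n(1+e_i)$ be the number of positive groups in half $i$, and $e=e_1+e_2$. The variables $e_1,e_2\in[-1,2]$ are independent, with mean $\delta=3\lambda-1$ and variance $3\lambda(1-\lambda)/n$. Three masks have the following scores:
\[
\begin{array}{l|ccc}
&M_0\ (\text{anchors})&M_1\ (\text{anchors, first half})&M_2\ (\text{anchors, all groups})\\\hline
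\text{Dice}&4/(6+e)&2(3+e_1)/(9+e)&2(4+e)/(12+e)\\
\text{IoU}&2/(4+e)&(3+e_1)/(6+e_2)&(4+e)/8
\end{array}
\]
For IoU, $M_0/3+2M_2/3\ge2/\sqrt{18}>1/3$ by the arithmetic--geometric mean inequality. Since $\Dice\ge\IoU$, we have $P_\lambda\in\mathcal P(\mu_0,\kappa)$ for both metrics.

\medskip\noindent\textbf{Intermediate masks are suboptimal.} Call a mask \emph{intermediate} if it contains exactly $3n\kappa$ group pixels. Such a mask has $F_S\le\E M_1$. To see this, add all anchors and delete all pixels that always have label $0$, which cannot lower the score. The size of the mask is now fixed. The score is a convex function of the selected fractions of the groups, which lie in $[0,1]^{6n}$ and sum to $3n$. Its mean is therefore largest at a vertex of this polytope, that is, at $3n$ whole groups.

Consequently $F^*-F_S\ge\E G(e_1,e_2)$, where $G=M_0/3+2M_2/3-M_1$. For Dice, symmetry allows us to replace $M_1$ by $(6+e)/(9+e)$. Direct calculation gives the following, where $\nabla^2$ is the Laplacian:
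\begin{align*}
\text{Dice:}\quad&G=\frac{e^2(8+e)}{3(6+e)(9+e)(12+e)},&&\nabla^2G(0,0)=\frac4{243};\\
\text{IoU:}\quad&G(\delta,\delta)=\frac{\delta^2}{12(2+\delta)}+\frac{\delta^2}{12(6+\delta)},&&\nabla^2G(0,0)=\frac1{24}-\frac1{36}=\frac1{72}.
\end{align*}
In both cases $G(\delta,\delta)\ge\delta^2/130$. Since $G$ is smooth on $[-1,2]^2$, Taylor's theorem gives, uniformly in $\lambda$,
\[
\E G=G(\delta,\delta)+\frac{3\lambda(1-\lambda)}{2n}\nabla^2G(\delta,\delta)+O(n^{-3/2}).
\]
On a fixed neighborhood of $\delta=0$, the second term is at least a positive constant times $1/n$. Outside it, the first term is bounded below by a positive constant. So there are universal $n_0$ and $c'\in(0,1/5)$ such that, for $n\ge n_0$, every intermediate mask has regret at least $c'/n$ under every $P_\lambda$.

\medskip\noindent\textbf{An intermediate mask cannot be avoided.} Let $\ell$ be a convex loss, and let $N(u)$ count the group pixels in $S(u)$. Let $I_\le$ be the set of $\lambda\in(0,1)$ for which $R_{P_\lambda}$ has a minimizing sequence with $N\le3n\kappa$. Define $I_\ge$ likewise. These two sets cover $(0,1)$. They are closed in $(0,1)$: the laws $P_\lambda$ have a common support and $\ell\ge0$, so $R_{P_{\lambda'}}=(1+o(1))R_{P_\lambda}$ uniformly in $u$ as $\lambda'\to\lambda$.

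If $I_\le$ is empty, let $\lambda\to0$. Masks with $N\ge3n\kappa$ then score at most $4/7+o(1)$, while $F^*\to1$. If $I_\ge$ is empty, let $\lambda\to1$. Masks with $N\le3n\kappa$ then score at most $10/13+o(1)$, while $F^*\to1$. In either case some $P_\lambda$ has gap at least $1/5$.

Otherwise, by connectedness, some $\lambda$ lies in both sets. For each $\epsilon>0$, the open convex set $\{\cE_{P_\lambda}<\epsilon\}$ contains points $u'$ and $u''$ with $N(u')\le3n\kappa\le N(u'')$. Perturb them, keeping their masks, so that all coordinates are nonzero and the ratios $u'_j/u''_j$ are distinct. Along the segment between them, the coordinates change sign one at a time. So some point of the segment gives an intermediate mask, and $\Gap(\ell,P_\lambda)\ge c'/n$. Since $n\le(n_0+2)\mu_0/\kappa$, the lower bound follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:existing}}
\begin{proof}
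The full mask has expected score at least $0.45$, and the empty mask has expected score $0.55^d<0.05$. Write the outputs as $q=u+\one/2$. The cross-entropy risk is minimized at $q=p$, which gives the empty mask.

The Lov\'asz-softmax loss is the Lov\'asz extension of $1-\IoU_0$, viewed as a function of the set of errors, evaluated at $(|y_j-q_j|)_j$. Its risk is convex and permutation invariant, so it has a minimizer of the form $q=s\one$. Along this line, the risk is affine on $[0,1/2]$ and on $[1/2,1]$. Its values at $s=0,1/2,1$ are $1-0.55^d$, $0.5$ and $0.55$. Hence $s\uparrow1/2$ gives a minimizing sequence with the empty mask.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}
\begin{proof}
Let $a=d^{-1/2}<1/K$. Let $\mathcal A$ be the set of arrays $p=(p_{jk})$ with $p_{jk}\ge a$ and $\sum_kp_{jk}=1$, and let $R_p$ be the risk under the law with independent pixels and marginals $p$. Each class has expected volume $\mu_k\ge\sqrt d$. By \eqref{eq:rho} and Lemma~\ref{lem:ratio}, its expected score is within $4a$ of $g(\theta_k)$, where $\theta_k=\sum_{j\in S_k}p_{jk}/(|S_k|+\mu_k)$.

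\medskip\noindent\textbf{The Bayes score.} Choose nonnegative integers $\tau_k$ with sum $d$ and $|\tau_k-\mu_k|\le1$. For a uniformly random partition with these sizes,
\[
\E\theta_k=\frac{\tau_k\mu_k}{d(\tau_k+\mu_k)}\ge\frac{\mu_k-1}{2d}.
\]
So some partition has $K^{-1}\sum_k\theta_k\ge1/(2K)-1/(2d)$. As $g$ is convex and $g'\le4$,
\begin{equation}\label{eq:bayesK}
F^*\ge g\big(1/(2K)\big)-6a\qquad\text{for every }p\in\mathcal A .
\end{equation}

\medskip\noindent\textbf{An unfavorable law.} We use the standard fixed-point argument for variational inequalities \citep{stampacchia}. Exhaust $\mathcal V^d$ by an increasing sequence of compact convex sets $\mathcal C_n$. The unique minimizer $u_n(p)$ of $R_p(u)+\|u\|_2^2/n$ over $\mathcal C_n$ is continuous in $p$. By Brouwer's theorem, the map sending $p$ to the projection of $p-u_n(p)$ onto $\mathcal A$ has a fixed point $p^n$. Put $u^n=u_n(p^n)$. Then $p^n$ minimizes $\sum_{j,k}u^n_{jk}p_{jk}$ over $p\in\mathcal A$. Hence $p^n_{jk}>a$ only if class $k$ has the \emph{smallest} output at pixel $j$.

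Let $J$ be the set of pixels whose $K$ outputs are all equal. Pass to a subsequence along which $p^n\to p$, and along which $J$ and the predictions outside $J$ are constant. Every pixel outside $J$ is then assigned to a class of probability exactly $a$ under $p$.

All label configurations have probability at least $a^d$, and $\ell\ge0$. Thus $R_p(u^n)\le(1+o(1))R_{p^n}(u^n)$. For each fixed $u$ and all large $n$, we have $R_{p^n}(u^n)\le R_{p^n}(u)+\|u\|_2^2/n$, and the right side tends to $R_p(u)$. So $(u^n)$ is a minimizing sequence for $R_p$.

Choose a class $k_0$ with $\sum_{j\in J}p_{jk_0}\le|J|/K$. A sufficiently small perturbation of $u^n$ assigns all of $J$ to $k_0$ and keeps the sequence minimizing. In the resulting partition, the average of $p_{jk}$ over a nonempty $S_k$ is at most $1/K$ for $k=k_0$, and equals $a$ otherwise. Since $\mu_k\ge\sum_{j\in S_k}p_{jk}$, we get $\theta_{k_0}\le1/(K+1)$ and $\theta_k\le a$ for $k\ne k_0$. The expected score is therefore at most $g(1/(K+1))/K+6a$. With \eqref{eq:bayesK},
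\[
\Gap(\ell,P)\ge g\Big(\frac1{2K}\Big)-\frac1K\,g\Big(\frac1{K+1}\Big)-12a .
\]
Substituting the two choices of $g$ gives the stated bounds.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:hm}
Let $N>0$ be a random variable with finitely many values, and let $e_k=\E(N+k)^{-1}$. Then $(e_0-e_1)/e_0\ge(e_1-e_2)/e_2$.
\end{lemma}
\begin{proof}
Let $e(x)=\E(N+x)^{-1}$ for $x\ge0$. The Cauchy--Schwarz inequality gives $ee''\ge2e'^2$, so $1/e$ is concave. Hence $2/e_1\ge1/e_0+1/e_2$. Multiplying by $e_1$ and rearranging gives the claim.
\end{proof}

The next lemma is a version of the reciprocal moment approximation of \citet{wang25,wang26} that needs only a variance bound.

\begin{lemma}\label{lem:ratio}
For $\gamma=0$, every law $P$ with $\mu>0$ and every mask $S$, we have $|F_S-g(\theta_S)|\le4\rho(P)$.
\end{lemma}
\begin{proof}
Let $A$ and $N$ be the numerator and the denominator in \eqref{eq:metrics}, and let $\xi\in[0,1]$ be the score, so that $A=\xi N$. Then $\bar\xi:=\E A/\E N=g(\theta_S)$ and $\E N\ge\mu$. Also $\sd(A)\le2\mu\sqrt\rho$ and $\sd(N)\le\mu\sqrt\rho$. With $W=1-N/\E N$, we have the identity
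\[
\xi-\bar\xi=\frac{(A-\bar\xi N)(1+W)}{\E N}+(\xi-\bar\xi)W^2 .
\]
Since $\E(A-\bar\xi N)=0$, taking expectations gives
\[
|\E\xi-\bar\xi|\le\frac{\sd(A-\bar\xi N)\sd(N)+\Var(N)}{(\E N)^2}\le3\rho+\rho .\qedhere
\]
\end{proof}

\end{document}
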